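# Label Switching Groups of the Gibbs Sampler over Mixtures of Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

The posterior of a $k$-component mixture is invariant under the $k!$ permutations of its labels. In this paper, we ask which of these permutations the collapsed Gibbs sampler performs in a given amount of time. On the line, it performs all or none. On weakly separated data drawn from the model in dimension at least $k-1$, it can perform exactly the even permutations. On general data, every subgroup of the symmetric group occurs.

## 1. Introduction

Bayesian inference for a mixture model is usually carried out by a Markov chain that repeatedly reassigns data points to components (Diebolt & Robert, 1994; Neal, 2000). We consider the standard model for points $x=(x_1,\dots,x_n)$ from $k\ge2$ spherical Gaussians:

$$
\begin{aligned}
(w_1,\dots,w_k)&\sim \mathrm{Dirichlet}(\alpha,\dots,\alpha), & \mu_j&\sim\mathcal N(0,\sigma_0^2I_d),\\
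z_i&\sim\mathrm{Categorical}(w), & x_i&\sim\mathcal N(\mu_{z_i},\sigma^2I_d).
\end{aligned}\tag{1}
$$

The *collapsed Gibbs sampler* $P$ targets the posterior $\pi(z)=\Pr(z\mid x)$ on labellings. Each step picks an index $i$ uniformly and redraws $z_i$ given the other labels.

Since the names of the components are arbitrary, $\pi$ is invariant under the symmetric group $S_k$. Celeux, Hurn, and Robert (2000) observed that samplers rarely visit all $k!$ copies of a mode. One response is to force random permutations (Frühwirth-Schnatter, 2001), and another is to report only invariant summaries (Geweke, 2007). When the labels switch of their own accord, this is commonly taken as evidence of convergence (Jasra et al., 2005; van Havre et al., 2015).

Rigorous analyses have mostly set the symmetry aside. Tosh and Dasgupta (2014) project $P$ onto partitions of the data and show that even the projected chain $P^\flat$ can mix slowly. Mou et al. (2019) and Kumar et al. (2026) give polynomial-time guarantees for other algorithms, which have reflections or permutations built in. Ascolani, Manildo, and Zanella (2025) derive a diffusion limit for the labelled chain when its target is the prior.

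In this paper, we study the part of the chain that the projection discards. Does the sampler acquire all $k!$ permutations at once, or can it perform some long before the others? To our knowledge, this question has not been considered. A natural guess is that overlapping components trade labels while distant ones do not. We show that this guess fails already on the line, and that in higher dimensions the sampler can permute labels freely without being able to exchange just two of them.

### 1.1. High-Level Overview

We rescale so that $\sigma=1$ and write $\varepsilon=\sigma_0/\sigma$. For $g\in S_k$, let $gz=(g(z_1),\dots,g(z_n))$ and

$$D_t(g,z)=\|P^t(z,\cdot)-P^t(gz,\cdot)\|_{TV}.$$

When this is small, the chain has forgotten whether it started from $z$ or $gz$, and we say that it has *performed* $g$. The quantity $D_t$ is nonincreasing in $t$, and $D_t(gg',z)\le D_t(g,z)+D_t(g',z)$. Thus, when every value is near 0 or 1, the performed permutations form a subgroup, which we call the *switching group*.

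Label switching concerns a chain that has already found a mode, so we always draw the starting point from $\pi$. We make no claim about upper bounds from worst-case starts.

In the first case we consider, the points lie on a line.

**Theorem 4.1 (informal).** *For any $n$ points in $[-R,R]$, if the sampler performs some nontrivial permutation by time $t$, then it performs every permutation by time $n^{O(1)}e^{O(R^2)}\,t$.*

For samples from a fixed Gaussian mixture, $R^2=O(\log n)$ and the extra factor is polynomial. So with components centered at $0$, $1$ and $1000$, the distant component changes its label on the same exponential time scale in $n$ as the overlapping pair. When two components cross, one can absorb the other. The emptied component then acts like the blank in a sliding puzzle.

The second case is our main one. Here the model is exactly correct.

**Theorem 4.3 (informal).** *Let the data be drawn from (1) with $d\ge k-1$ and $\varepsilon\le1$. Up to polynomial factors, the time to perform $g\ne\mathrm{id}$ is $\exp(\Theta(n\varepsilon^4))$ if $g$ is odd and $\exp(\Theta(n\varepsilon^6))$ if $g$ is even.*

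For $\varepsilon=n^{-\gamma}$ and $k\ge3$, this gives three phases.

| Range | Switching group in polynomial time |
|---|---|
| $\gamma\ge1/4$ | $S_k$ |
| $1/6\le\gamma<1/4$ | the alternating group $A_k$ |
| $0\le\gamma<1/6$ | trivial |

In the middle phase, the data determine the covariance of the simplex of means but not its third moments. The simplex can therefore rotate but cannot turn inside out. We show that the projected chain converges in polynomial time in this phase, while the labelled chain retains one bit of its starting point for $\exp(n^{\Omega(1)})$ steps. No statistic of $k-2$ or fewer components reveals this bit.

In the third case, the points are unrestricted.

**Theorem 4.8 (informal).** *For $k\ge3$ and every subgroup $H\le S_k$, there are point sets whose switching group is conjugate to $H$ at all times between $n^{O(1)}$ and $e^n$.*

## 2. Preliminaries

Let $\Omega=[k]^n$, and let $Z_0,Z_1,\dots$ be the chain $P$ with $Z_0\sim\pi$. We write $[z]$ for the partition defined by $z$ and $\pi^\flat$ for the law of $[Z_0]$. The sequence $[Z_t]$ is the Markov chain $P^\flat$ (Tosh & Dasgupta, 2014, Lemma 4.3). The positive constants $c,C$ may change from line to line, and matrix and tensor norms are Frobenius norms. Proofs of the lemmas are in the Appendix.

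For a nonnegative measure $m$ on $\Omega$ and a vector-valued function $f$, define

$$\mathcal E_m(f)=\sum_{i=1}^n\min_{f_i}\sum_z m(z)\|f(z)-f_i(z_{-i})\|^2 .$$

This is monotone and homogeneous in $m$. For a product distribution $\nu$, the Efron–Stein inequality says that $\mathrm{Var}_\nu(f)\le\mathcal E_\nu(f)$ (Boucheron et al., 2013, Theorem 3.1). For the posterior,

$$\mathcal E_\pi(f)=n\langle f,(I-P)f\rangle_\pi=\sum_i\sum_{\{y,y'\}:\,y_{-i}=y'_{-i}}\frac{\pi(y)\pi(y')}{\pi(y_{-i})}\|f(y)-f(y')\|^2. \tag{2}$$

Also, $P$ is an average of orthogonal projections, so its spectrum lies in $[0,1]$.

How can we show that two starting points are forgotten when the spectral gap is tiny? We use entropy dissipation, in the spirit of Benjamini et al. (2015) and Liu et al. (2024).

**Lemma 2.1.** *For each $T\ge1$, there is a map $\Phi$ from $\Omega$ to nonnegative unit vectors such that $\mathcal E_\pi(\Phi)\le n^2\log k/T$ and, for all $z,z'$,*
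$$\|P^T(z,\cdot)-P^T(z',\cdot)\|_{TV}\le\|\Phi(z)-\Phi(z')\|.$$

For lower bounds, note that $P^t(gz,gV)=P^t(z,V)$ for every $V\subset\Omega$. Hence

$$V\cap gV=\emptyset\quad\Longrightarrow\quad D_t(g,z)\ge2P^t(z,V)-1. \tag{3}$$

## 3. Mixture Models and Gibbs Sampling

### 3.1. Generative Model

Let $\phi$ be the standard Gaussian density. For a labelling $z$, let $n_j$ and $\bar x_j$ be the size and mean of cluster $j$, with $\bar x_j=0$ if it is empty. A *parameter* is a pair $\theta=(w,\mu)$, where zero weights are allowed. Write

$$p_\theta(x,z)=\prod_i w_{z_i}\phi(x_i-\mu_{z_i}),\qquad p_\theta(x)=\sum_zp_\theta(x,z),$$

and let $p(x,z)$ and $p(x)$ be their averages over the prior. Carrying out the integrals gives

$$\pi(z)\propto\prod_{j=1}^k\Gamma(n_j+\alpha)\,(1+n_j\varepsilon^2)^{-d/2}\exp\left(\frac{\|n_j\bar x_j\|^2}{2(n_j+\varepsilon^{-2})}\right). \tag{4}$$

Given $\theta$ and $x$, the labels have the product distribution $\nu_\theta(z)=p_\theta(x,z)/p_\theta(x)$. We let $g\theta$ be the relabelled parameter, so that $z\sim\nu_\theta$ implies $gz\sim\nu_{g\theta}$. Define the likelihood ratio and the *height* of $\theta$ by

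$$\Lambda(\theta)=\frac{p_\theta(x)}{p(x)},\qquad\omega(\theta)=\Lambda(\theta)\exp\Big(-\sum_j\frac{\|\mu_j\|^2}{2\varepsilon^2}\Big).$$

**Lemma 3.1.** *Let $n\ge2$. For all $x,\theta,z$, we have $\omega(\theta)\nu_\theta(z)\le K_0\,\pi(z)$, where $K_0=n^{C}(1+n\varepsilon^2)^{kd/2}$ and $C=C(k,\alpha)$.*

### 3.2. Walks in Parameter Space

Call $\theta_0,\dots,\theta_\ell$, with $\ell\ge1$, a *walk* if $\|\nu_{\theta_{s-1}}-\nu_{\theta_s}\|_{TV}\le1/2$ for each $s$. The sampler never holds a parameter, but the next lemma shows that it can follow any short walk of large height. The argument uses overlapping pieces, as in Madras and Randall (2002).

**Lemma 3.2.** *For any walk, any coupling $(z,z')$ of $\nu_{\theta_0}$ and $\nu_{\theta_\ell}$, and any $f$,*
$$\min_s\omega(\theta_s)\cdot\mathbb E\|f(z)-f(z')\|^2\le25\,\ell^2K_0\,\mathcal E_\pi(f).$$

## 4. Switching Rates

### 4.1. Points on a Line

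Let $\Omega_0$ be the set of labellings with an empty cluster. It is folklore that empty clusters help labels switch. On the line, they control all switching.

**Theorem 4.1.** *Let $d=1$, $n\ge k$, $R\ge1$, and $|x_i|\le R$ for all $i$. There is a constant $C=C(k,\alpha,\varepsilon)$ such that the following hold with $K=n^Ce^{CR^2}$ and $z\sim\pi$, for all $t,T\ge1$ and $g\in S_k$.*

*(a) $\mathbb E\min_{g'\ne\mathrm{id}}D_t(g',z)\ge1-Kt\,\pi(\Omega_0)$.*

*(b) $\mathbb E\,D_T(g,z)^2\le2\Pr(Z_0,\dots,Z_t\notin\Omega_0)+Kt/T$.*

*(c) If $\mathbb E\min_{g'\ne\mathrm{id}}D_t(g',z)\le\eta\le1/2$ and $T\ge Kt/\eta$, then $\mathbb E\,D_T(g,z)^2\le40\,\eta\log(1/\eta)$.*

Call a labelling *ordered* if its $k$ clusters are nonempty and have distinct means. Its *order* is the permutation that sorts the means. Let $B$ consist of the labellings that are unordered, or that can be made unordered or given a different order by changing one label. Then $\Omega_0\subset B$.

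The chain must visit $B$ to switch any labels. The next lemma says that from $B$ it can switch all of them.

**Lemma 4.2.** *For some $K_1=n^Ce^{CR^2}$, we have $\pi(B)\le K_1\pi(\Omega_0)$ and, for all $f$ and $g$,*
$$\sum_{z\in B}\pi(z)\|f(z)-f(gz)\|^2\le K_1\mathcal E_\pi(f).$$

*Proof of Theorem 4.1.* Let $s(t)=\Pr(Z_0,\dots,Z_t\notin B)$. A chain that avoids $B$ keeps its order. Applying (3) to the set of labellings with the same order as $z$ gives

$$\min_{g'\ne\mathrm{id}}D_t(g',z)\ge2\Pr(Z_0,\dots,Z_t\notin B\mid Z_0=z)-1. \tag{5}$$

This also holds trivially for unordered $z$. Since $s(t)\ge1-(t+1)\pi(B)$, part (a) follows from Lemma 4.2.

Next, take $\Phi$ from Lemma 2.1, and put $F(z)=\|\Phi(z)-\Phi(gz)\|$ and $G=F1_{B^c}$. Then $F^2\le2$, and $\langle F,(I-P)F\rangle_\pi\le4\mathcal E_\pi(\Phi)$ by (2). Lemma 4.2 gives $\|F1_B\|_\pi^2\le K_1\mathcal E_\pi(\Phi)$. Therefore

$$\langle G,(I-P)G\rangle_\pi\le(8+2K_1)\mathcal E_\pi(\Phi).$$

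The killed kernel $Q=1_{B^c}P1_{B^c}$ is self-adjoint with spectrum in $[0,1]$. From $1-u^t\le t(1-u)$ we get

$$\|G\|_\pi^2\le\langle G,Q^tG\rangle_\pi+t\langle G,(I-P)G\rangle_\pi .$$

The first term on the right is at most $2s(t)$. Thus

$$\mathbb E\,D_T(g,z)^2\le\|F\|_\pi^2\le2s(t)+t(8+3K_1)\mathcal E_\pi(\Phi)\le2s(t)+Kt/T. \tag{6}$$

As $\Omega_0\subset B$, this proves (b).

For (c), let $U=\{z:\min_{g'\ne\mathrm{id}}D_t(g',z)\le1/2\}$, so that $\pi(U^c)\le2\eta$. By (5), a chain started in $U$ avoids $B$ for $t$ steps with probability at most $3/4$. Stationarity and the Markov property give $s(mt)\le(3/4)^m+2m\eta$. Take $m=\lceil4\log(1/\eta)\rceil$ and apply (6) with $mt$ in place of $t$. The resulting bound is $2\eta+5m\eta\le40\eta\log(1/\eta)$. ∎

### 4.2. Points Drawn from the Model

Now let $(\theta,z,x)$ be drawn from (1). Given $x$, the generating labelling $z$ has law $\pi$, so we take $Z_0=z$. Expectations in this section include the data.

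**Theorem 4.3.** *Fix $k\ge2$, $d\ge k-1$, $\alpha>0$ and $\delta>0$. There are $c,C>0$ such that the following hold for all $n\ge C$, $0<\varepsilon\le1$ and $g\ne\mathrm{id}$. Put $b(g)=n\varepsilon^4$ if $g$ is odd and $b(g)=n\varepsilon^6$ if $g$ is even.*

*(a) If $1\le T\le n^{-C}e^{c\,b(g)}$, then $\mathbb E\,D_T(g,z)\ge1-\delta$.*

*(b) If $T\ge n^Ce^{C\,b(g)}$, then $\mathbb E\,D_T(g,z)\le\delta$.*

*(c) If $T\ge n^Ce^{Cn\varepsilon^6}$, then $\mathbb E\|(P^\flat)^T([z],\cdot)-\pi^\flat\|_{TV}\le\delta$.*

Before the proof, we record what this says about the middle phase.

**Corollary 4.4.** *Let $\varepsilon=n^{-\gamma}$ with $1/6\le\gamma<1/4$, and let $g$ be a transposition. For suitable $c,C$, all large $n$, and $n^C\le T\le\exp(cn^{1-4\gamma})$,*
$$\mathbb E\big\|\tfrac12P^T(z,\cdot)+\tfrac12P^T(gz,\cdot)-\pi\big\|_{TV}\le\delta,\qquad\mathbb E\|P^T(z,\cdot)-\pi\|_{TV}\ge\tfrac12-\delta.$$

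*Proof.* Apply the theorem with $\delta/2$. Both $\pi$ and the average of $P^T(g'z,\cdot)$ over $g'\in S_k$ are $S_k$-invariant. Their distance therefore equals that of their projections, which is bounded by (c). For even $g'$, part (b) lets us replace $P^T(g'z,\cdot)$ by $P^T(z,\cdot)$, and $P^T(gg'z,\cdot)$ by $P^T(gz,\cdot)$. This proves the first claim. The second follows from (a) and $D_T(g,z)\le2\|P^T(z,\cdot)-\pi\|_{TV}$. ∎

A statistic of the partition and of $k-2$ named clusters is invariant under a transposition. By the corollary, it has nearly its stationary law long before the chain has mixed. In particular, for $k\ge3$, agreement of the marginal distributions of the components does not imply convergence, even when the model is correct and the partition has converged.

It suffices to prove Theorem 4.3 with $O(\delta)$ in place of $\delta$. For $A\ge k$, let $\Theta_A$ be the set of parameters with all $w_j\ge1/A$ and $\|\mu_j\|\le A\varepsilon$. We measure lengths in $\Theta_A$ in the coordinates $(w,\mu/\varepsilon)$. Let $Y(\theta)$ be the $(d+1)\times k$ matrix with columns $\sqrt{w_j}\,(1,\mu_j/\varepsilon)$. Every such matrix whose first row is a positive unit vector comes from a unique parameter.

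#### 4.2.1. The Upper Bounds

Measure the difference between the first two moments of $\theta$ and $\theta'$ by

$$\Delta(\theta,\theta')=\Big\|\sum_j(w_j\mu_j-w'_j\mu'_j)\Big\|+\Big\|\sum_j(w_j\mu_j\mu_j^\top-w'_j\mu'_j\mu_j'^\top)\Big\|.$$

The first lemma supplies paths that nearly preserve these moments.

**Lemma 4.5.** *For every $A$ there is an $A'\ge A$ such that, for all $\theta,\theta'\in\Theta_A$, there are paths in $\Theta_{A'}$ of length at most $A'$:*

*(i) from $\theta$ to $g\theta$ for even $g$, along which $\Delta(\theta,\cdot)=0$;*

*(ii) from $\theta$ to $g\theta$ for any $g$, along which $\Delta(\theta,\cdot)\le A'\varepsilon^2$;*

*(iii) from $\theta$ to one of $\theta'$ and $(1\,2)\theta'$, along which $\Delta(\theta,\cdot)\le A'\Delta(\theta,\theta')$.*

The second says that such paths keep the likelihood high. It is an instance of the known link between likelihood and moment matching (Wu & Yang, 2020; Katsevich & Bandeira, 2023).

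**Lemma 4.6.** *Fix $A'$, let $\theta\in\Theta_{A'}$, and draw $x\sim p_\theta$. With probability at least $1-\delta$, every path in $\Theta_{A'}$ of length at most $A'$ contains a walk with the same endpoints and $\ell\le Cn$, and*
$$\log\frac{\Lambda(\theta)}{\Lambda(\theta')}\le C\big(\log n+n\Delta(\theta,\theta')^2+n\varepsilon^6\big)\quad\text{for all }\theta'\in\Theta_{A'}.$$

*Proof of Theorem 4.3(b).* Choose $A$ so that $\theta\in\Theta_A$ with probability at least $1-\delta$. Since $\mathbb E[1/\Lambda(\theta)]=1$, we also have $\Lambda(\theta)\ge\delta$ with probability at least $1-\delta$. Suppose that these events and the event of Lemma 4.6 hold.

Then path (i) or (ii) yields a walk from $\theta$ to $g\theta$ with $\ell\le Cn$ and all heights at least $n^{-C}e^{-Cb(g)}$. Given $(\theta,x)$, the pair $(z,gz)$ couples $\nu_\theta$ and $\nu_{g\theta}$. Lemmas 2.1 and 3.2 give

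$$\mathbb E\big[D_T(g,z)^2\mid\theta,x\big]\le n^Ce^{Cb(g)}/T.\qquad∎$$

*Proof of Theorem 4.3(c).* Given $x$, draw $(\theta',z')$ from the posterior, independently of $(\theta,z)$. Then $(\theta',x)$ has the same law as $(\theta,x)$. This is a standard way to localize a posterior; see Kumar et al. (2026).

For $\theta\in\Theta_A$, the statistics $\frac1n\sum_ix_i$ and $\frac1n\sum_ix_ix_i^\top-I$ are unbiased for the first two moments of $\theta$ and have variance $O(1/n)$. So with probability $1-O(\delta)$, both parameters lie in $\Theta_A$ and $\Delta(\theta,\theta')\le C/\sqrt n$.

Now repeat the previous proof with path (iii), whose heights are at least $n^{-C}e^{-Cn\varepsilon^6}$. As $[(1\,2)z']=[z']$, we obtain

$$\mathbb E\|(P^\flat)^T([z],\cdot)-(P^\flat)^T([z'],\cdot)\|_{TV}=O(\delta).$$

Given $(x,z)$, the second distribution averages to $\pi^\flat$. The claim follows by convexity. ∎

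#### 4.2.2. The Lower Bounds

The range of $T$ in (a) is empty unless $b(g)\ge1$, so we may assume $n\varepsilon^4\ge1$. For a labelling $y$, let $\hat\theta(y)$ have weights $n_j/n$ and means $\bar x_j$. Write $Y(y)=Y(\hat\theta(y))$ and $Y_t=Y(Z_t)$. For $Y=Y(\theta)$, define

$$M_3(Y)=\sum_jw_j\,(1,\mu_j/\varepsilon)^{\otimes3}.$$

The data pin down the moments of the generating labelling, as follows.

**Lemma 4.7.** *There are statistics $\hat M_2(x)$ and $\hat M_3(x)$ such that, for any fixed $\eta,A>0$ and whenever $n\varepsilon^4\ge1$,*
$$\Pr\big(\|Y(z)Y(z)^\top-\hat M_2(x)\|>\eta\big)\le Ce^{-cn\varepsilon^4},$$
$$\Pr\Big(\hat\theta(z)\in\Theta_A,\ \sum_i\|x_i\|^6\le An,\ \|M_3(Y(z))-\hat M_3(x)\|>\eta\Big)\le Ce^{-cn\varepsilon^6}.$$

By stationarity, $(x,Z_t)$ has the same law as $(x,z)$. So these bounds also hold at each time $t$.

*Proof of Theorem 4.3(a).* Let $\mathcal Y_\lambda$ be the compact set of $(d+1)\times k$ matrices whose first row is a unit vector with entries at least $\lambda$, and whose $k$ singular values lie in $[\lambda,1/\lambda]$.

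The law of $Y(\theta)$ does not depend on $n$ or $\varepsilon$, and it has rank $k$ almost surely because $d\ge k-1$. Also $Y_0-Y(\theta)\to0$ in probability, uniformly in $\varepsilon$, because $n\varepsilon^2\ge\sqrt n$. Hence we can fix $\lambda>0$ so that, with probability at least $1-\delta$ for large $n$,

$$Y_0\in\mathcal Y_\lambda,\qquad\max_i\|x_i\|\le n^{1/8},\qquad\sum_i\|x_i\|^6\le n/\lambda .$$

We work on this event. Adding a point to a cluster, or removing one, changes $\sqrt{n_j}$ by at most 1 and $\sqrt{n_j}\,\bar x_j$ by at most $2\max_i\|x_i\|$. Since $\varepsilon\ge n^{-1/4}$, for large $n$ we have

$$\|Y_{t+1}-Y_t\|\le Cn^{-1/8}<\lambda/4. \tag{7}$$

*Odd permutations.* Apply the first bound of Lemma 4.7 with $\eta=\lambda^2/4$. Except with probability $C(T+1)e^{-cn\varepsilon^4}$, we have $\|Y_tY_t^\top-Y_0Y_0^\top\|\le\lambda^2/2$ for all $t\le T$.

Let the rows of $U$ be an orthonormal basis of the column space of $Y_0$. The $k\times k$ matrices $UY_t$ then have least singular value at least $\lambda/\sqrt2$. By (7), the segment between consecutive ones contains no singular matrix. So $Z_T$ lies in

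$$V=\{y:\det(UY(y))\det(UY_0)>0\}.$$

An odd permutation of columns reverses the sign of a determinant. Thus $V\cap gV=\emptyset$, and (3) gives the claim.

*Even permutations.* We use a special case of Kruskal's (1977) theorem: if $v_1,\dots,v_k$ are linearly independent and $\sum_{j\le k}v_j^{\otimes3}=\sum_{j\le k}u_j^{\otimes3}$, then the $u_j$ are a reordering of the $v_j$.

The columns of $Y_0$ are at distance at least $\sqrt2\lambda$ from each other, so a nontrivial permutation of them moves $Y_0$ by at least $2\lambda$. Consider matrices $Y$ with unit first row in the shell

$$\lambda/4\le\|Y-Y_0\|\le\lambda/2 .$$

These matrices and $Y_0$ have parameters in $\Theta_A$ for some $A=A(\lambda)\ge1/\lambda$. None of the matrices in the shell is a column permutation of $Y_0$, so $M_3(Y)\ne M_3(Y_0)$. The set of all such pairs $(Y_0,Y)$ is compact. Hence $\|M_3(Y)-M_3(Y_0)\|\ge3\eta$ for some $\eta=\eta(\lambda)>0$.

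By the second bound of Lemma 4.7, the chain avoids the shell up to time $T$, except with probability $C(T+1)e^{-cn\varepsilon^6}$. By (7), it cannot jump across the shell. So $Z_T$ lies in $V=\{y:\|Y(y)-Y_0\|<\lambda/4\}$, which is disjoint from $gV$. Again (3) applies. ∎

### 4.3. Arbitrary Points

Are there any restrictions on the switching group in general? The last theorem shows that there are none.

**Theorem 4.8.** *Fix $k\ge3$, a subgroup $H\le S_k$, and $\alpha,\varepsilon>0$. There is a constant $C$ and, for infinitely many $n$, a set of $n$ points in $\mathbb R^n$ with the following property. With probability at least $1-1/n$ over $z\sim\pi$, there is a conjugate $H_z$ of $H$ such that, for all $n^C\le T\le e^n$,*
$$D_T(g,z)\le1/n\ \text{ if }g\in H_z,\qquad D_T(g,z)\ge1-1/n\ \text{ if }g\notin H_z.$$

#### 4.3.1. The Point Set

We build a graph whose proper $k$-colorings remember a coset of $H$.

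A *gadget* is the graph on $[k]^H$ in which two vectors are adjacent if they differ in every coordinate. Greenwell and Lovász (1974) showed that, for $k\ge3$, its proper $k$-colorings are exactly the maps $u\mapsto a(u_h)$, where $a\in S_k$ and $h$ is a coordinate.

There is a $c_0>0$ such that, for arbitrarily large $N$, some 3-regular graph $X$ on $[N]$ has at least $c_0|W|$ edges leaving every set $W$ with $|W|\le N/2$ (Bollobás, 1988). Construct a graph $\mathcal G$ from $X$ as follows.

- For each vertex $v$, take a $k$-clique $(v,1),\dots,(v,k)$, called a *register*.
- For each edge $vv'$, oriented arbitrarily, take a gadget. For all $j'\ne j$, join $(v,j)$ to its vertex $(j')_{h\in H}$, and join $(v',j)$ to its vertex $(h(j'))_{h\in H}$.

If the gadget is colored by $(a,h)$, then register $v$ is forced to have coloring $a_v=a$, and register $v'$ to have coloring $a_{v'}=ah$. Conversely, the two registers determine $(a,h)$. So the proper colorings of $\mathcal G$ correspond exactly to tuples $(a_v)_{v\in[N]}$ from a single left coset of $H$. Each of them uses all colors equally often.

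The graph $\mathcal G$ has $n=\Theta(N)$ vertices and bounded maximum degree $d_0$. Let $A_{\mathcal G}$ be its adjacency matrix. We take points whose Gram matrix is the positive semidefinite matrix

$$r^2(d_0I-A_{\mathcal G}),\qquad r^2=\beta\,n\log n,$$

for a large constant $\beta$. Let $e(z)$ be the number of monochromatic edges under $z$.

**Lemma 4.9.** *There is a constant integer $C_1$ such that every labelling $z$ is within Hamming distance $C_1e(z)$ of a proper coloring.*

**Lemma 4.10.** *For a large enough constant $\beta$ and large $n$, all proper colorings have the same mass $\pi_0=\max_z\pi(z)$, and $\pi\{z:e(z)\ge m\}\le2n^{-3m}$ for $m\ge1$. A labelling within distance $O(1)$ of a proper coloring has mass at least $n^{-O(1)}\pi_0$.*

#### 4.3.2. The Switching Group

*Proof of Theorem 4.8.* With probability at least $1-2n^{-3}$, the start $z$ is a proper coloring. If its coset is $aH$, let $H_z=aHa^{-1}$, the stabilizer of that coset.

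Let $V_{aH}$ be the set of labellings at distance less than $N/3$ from a proper coloring with coset $aH$. Colorings with different cosets differ in every register. So these sets are disjoint, and no single step joins two of them. Also $gV_{aH}=V_{gaH}$.

By Lemmas 4.9 and 4.10, the stationary chain is outside the union of these sets at some time up to $e^n$ with probability at most $2(e^n+1)n^{-N/C_1}$, which is less than $n^{-4}$ for large $n$. Markov's inequality and (3) give the claim for $g\notin H_z$, outside a set of starts of mass $2n^{-3}$.

For the other direction we use canonical paths (Sinclair, 1992). Fix $g$ and a proper coloring $z$ with $g\in H_z$. Let $z^{(s)}$ be the proper coloring with registers $ga_v$ for $v\le s$ and $a_v$ for $v>s$. It exists because all these permutations lie in one coset. Then $z^{(0)}=z$ and $z^{(N)}=gz$.

Consecutive colorings differ only in one register and its three gadgets. Changing these labels one at a time gives a path of length $O(n)$ that stays within distance $O(1)$ of the proper colorings. By Lemma 4.10, each of its steps has coefficient at least $n^{-O(1)}\pi_0$ in (2).

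A step of the path and its stage $s$ determine $z^{(s)}$, and hence $z$, up to $O(1)$ choices. So each step is used $O(n)$ times in total. By Cauchy–Schwarz and Lemma 2.1,

$$\sum_{z\text{ proper}:\ g\in H_z}\pi_0\,D_T(g,z)^2\le n^{O(1)}\mathcal E_\pi(\Phi)\le n^{O(1)}/T.$$

Take $T=n^C$ for a large integer $C$, and apply Markov's inequality and a union bound over $g$. Larger $T$ follow by monotonicity. ∎

## Appendix

### A. Proofs for Sections 2 and 3

*Proof of Lemma 2.1.* For a density $u$ with respect to $\pi$, let $\mathrm{Ent}(u)=\mathbb E_\pi[u\log u]\ge0$. Let $E_i$ denote conditional expectation given $z_{-i}$. By convexity,

$$\mathrm{Ent}(u)-\mathrm{Ent}(Pu)\ge\frac1n\sum_i\mathbb E_\pi\Big[u\log\frac u{E_iu}\Big]\ge\frac1n\mathcal E_\pi(\sqrt u).$$

The second step applies, conditionally on $z_{-i}$, the inequality $\mathbb E[v\log v]\ge-2\log\mathbb E\sqrt v\ge1-(\mathbb E\sqrt v)^2$ for $v\ge0$ of mean one.

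Fix $y$ and put $u_s(z)=P^s(z,y)/\pi(y)$. Then $u_{s+1}=Pu_s$ and $\mathrm{Ent}(u_0)=\log(1/\pi(y))$. Hence $\sum_{s<T}\mathcal E_\pi(\sqrt{u_s})\le n\log(1/\pi(y))$.

Multiply by $\pi(y)$ and sum over $y$. With $\Phi_s(z)=(\sqrt{P^s(z,y)})_{y\in\Omega}$, this gives $\sum_{s<T}\mathcal E_\pi(\Phi_s)\le n^2\log k$. Let $\Phi$ be the $\Phi_s$ with the smallest term. By Cauchy–Schwarz, $\|\Phi(z)-\Phi(z')\|$ bounds the total variation distance at time $s$, and hence at time $T$. ∎

*Proof of Lemma 3.1.* We have $\Lambda(\theta)\nu_\theta(z)/\pi(z)=p_\theta(x,z)/p(x,z)$. This ratio has one factor for the weights and one for each cluster.

The prior probability of $z$ is $\frac{\Gamma(k\alpha)}{\Gamma(n+k\alpha)}\prod_j\frac{\Gamma(n_j+\alpha)}{\Gamma(\alpha)}$. Since $\Gamma(m+a)/m!\asymp(m+1)^{a-1}$ for fixed $a>0$, it is at least $n^{-C}\prod_jn_j!/n!$. A multinomial probability is at most 1, so this is at least $n^{-C}\prod_jw_j^{n_j}$.

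By Bayes' rule, the factor for cluster $j$ is the ratio of the posterior and prior densities of its mean, evaluated at $\mu_j$. The posterior is a spherical Gaussian with variance $\varepsilon^2/(1+n_j\varepsilon^2)$. So the factor is at most $(1+n\varepsilon^2)^{d/2}e^{\|\mu_j\|^2/2\varepsilon^2}$. ∎

*Proof of Lemma 3.2.* Let $m_s$ and $v_s$ be the mean and variance of $f$ under $\nu_{\theta_s}$, and let $v=\max_sv_s$. Efron–Stein and Lemma 3.1 give $\omega(\theta_s)v_s\le K_0\mathcal E_\pi(f)$.

The measure $\min(\nu_{\theta_{s-1}},\nu_{\theta_s})$ has mass at least $1/2$. The triangle inequality in its $L^2$ space gives $\|m_{s-1}-m_s\|\le2\sqrt{2v}$. Therefore

$$\big(\mathbb E\|f(z)-f(z')\|^2\big)^{1/2}\le(2+2\sqrt2\,\ell)\sqrt v\le5\ell\sqrt v.\qquad∎$$

### B. Proof for Section 4.1

*Proof of Lemma 4.2.* We first show that each $z\in B$ has labels $a\ne b$ with $n_a(\bar x_a-\bar x_b)^2\le8R^2$. This is clear if some $n_a\le1$. Otherwise, there are $a,b$ with $n_a\le n_b$ such that $\bar x_a-\bar x_b$ is zero, or becomes zero or changes sign after one move. A move shifts $\bar x_j$ by at most $2R/n_j$. So $|\bar x_a-\bar x_b|\le4R/n_a$, which suffices.

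Let $\Theta_*$ be the set of parameters with weights in $\frac1n\mathbb Z$, means in $\frac Rn\mathbb Z\cap[-R,R]$, and two equal means. It has at most $n^C$ elements. Given $z\in B$, define $\theta\in\Theta_*$ by setting $w_j=n_j/n$, rounding $\bar x_j$ to get $\mu_j$ for $j\ne a$, and setting $\mu_a=\mu_b$. Then $\sum_jn_j(\bar x_j-\mu_j)^2\le18R^2$, so

$$p(x,z)\le\max_{\theta'}p_{\theta'}(x,z)\le e^{9R^2}p_\theta(x,z).$$

Thus

$$\pi(z)1_B(z)\le e^{9R^2}\sum_{\theta\in\Theta_*}\Lambda(\theta)\nu_\theta(z). \tag{8}$$

Two operations on parameters leave $\Lambda$ unchanged.

1. Move the mean of a component of weight zero. This does not change $\nu_\theta$.
2. Transfer weight between two components with equal means, in $2n$ equal increments. Each increment changes the law of each label by at most $1/(2n)$ in total variation, so this is a walk.

Starting from $\theta\in\Theta_*$, one transfer gives a parameter $\theta^\circ$ with a component of weight zero, which we call the blank. The blank can exchange labels with any other component. To do so, move it onto that component, transfer all the weight, and move the emptied component to the blank's old position.

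Transpositions involving one fixed object generate $S_k$. So boundedly many exchanges lead to $g\theta^\circ$, and a final transfer leads to $g\theta$. This walk has $\ell\le Cn$, and its heights are at least $\Lambda(\theta)e^{-kR^2/2\varepsilon^2}$. By Lemma 3.2,

$$\Lambda(\theta)\,\mathbb E_{z\sim\nu_\theta}\|f(z)-f(gz)\|^2\le n^Ce^{CR^2}\mathcal E_\pi(f).$$

Moreover, $\nu_{\theta^\circ}(\Omega_0)=1$, so Lemma 3.1 gives $\Lambda(\theta)\le n^Ce^{CR^2}\pi(\Omega_0)$. Both claims now follow from (8). ∎

### C. Proofs for Section 4.2

*Proof of Lemma 4.5.* The first two moments of $\theta$ are determined by $Y(\theta)Y(\theta)^\top$, so multiplying $Y(\theta)$ on the right by a rotation preserves them. Use such rotations to carry the first row along the shorter great-circle arc to $(1,\dots,1)/\sqrt k$. The entries of this row stay at least $A^{-1/2}$, and $\|Y\|$ is constant. So the path has bounded length and stays in some $\Theta_{A'}$. Doing the same for $\theta'$, and relabelling these paths, reduces the lemma to the case of uniform weights.

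Fix a regular simplex $u_1,\dots,u_k\in\mathbb R^{k-1}$ with $\sum_ju_j=0$ and $\frac1k\sum_ju_ju_j^\top=I$. We can write $\mu_j=m+Mu_j$ uniquely. The means then have average $m$ and covariance $MM^\top$. Relabelling by $g$ replaces $M$ by $MO_g$ for an orthogonal matrix $O_g$. Transpositions act as reflections, so $\det O_g=\mathrm{sign}(g)$.

For (i), follow a shortest path from $I$ to $O_g$ in $SO(k-1)$. For (ii), follow the segments from $M$ to $0$ and from $0$ to $MO_g$.

For (iii), let $(m',M')$ describe $\theta'$. By the singular value decomposition, $M^\top M'O$ is symmetric positive semidefinite for some orthogonal $O$. Replacing $\theta'$ by $(1\,2)\theta'$ if necessary, we can take $\det O=1$. After a rotation as in (i), we may therefore assume that $J=M^\top M'\succeq0$.

Now interpolate linearly between $(m,M)$ and $(m',M')$. With $L=M'-M$, the covariance along the segment is

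$$(1-s)MM^\top+sM'M'^\top-s(1-s)LL^\top .$$

The last term is controlled by an inequality of Ge, Jin, and Zheng (2017), whose proof is short. Put $S=M^\top M+M'^\top M'$. Then $S-2J=L^\top L\succeq0$, so

$$\|LL^\top\|^2=\|S-2J\|^2\le\langle S-2J,S+2J\rangle=\|S\|^2-4\|J\|^2\le2\|MM^\top-M'M'^\top\|^2.$$

Hence the mean and covariance stay within $C\Delta(\theta,\theta')$ of those of $\theta$. Since the means are bounded, so do the second moments. ∎

*Proof of Lemma 4.6.* Let $q_\theta$ be the mixture density of a single point. Expand $\phi(y-\mu)/\phi(y)=e^{\langle\mu,y\rangle-\|\mu\|^2/2}$ to second order in $\mu$. For $\theta'\in\Theta_{A'}$, this gives

$$|q_\theta(y)-q_{\theta'}(y)|\le Ce^{C\|y\|}\phi(y)\big(\Delta(\theta,\theta')+\varepsilon^3\big).$$

Also $q_{\theta'}(y)\ge e^{-C(1+\|y\|)}\phi(y)$. Consequently,

$$\mathbb E\,\frac{\Lambda(\theta)}{\Lambda(\theta')}=\Big(1+\int\frac{(q_\theta-q_{\theta'})^2}{q_{\theta'}}\Big)^n\le\exp\big(Cn(\Delta(\theta,\theta')^2+\varepsilon^6)\big).$$

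By Markov's inequality and a union bound, the desired inequality holds on a $(1/n)$-net of $\Theta_{A'}$ of size $n^C$, with probability at least $1-\delta/2$.

With probability at least $1-\delta/2$, we also have $\sum_i\|x_i\|\le Cn$. In that case $\log p_{\theta'}(x,z)$ is $Cn$-Lipschitz on the convex set $\Theta_{A'}$ for every $z$. The same is then true of $\log\Lambda(\theta')$ and $\log\nu_{\theta'}(z)$. The first fact extends the inequality from the net to $\Theta_{A'}$. The second shows that points spaced $c/n$ apart along a path form a walk. ∎

*Proof of Lemma 4.7.* We may assume that $n$ is large. Condition on $(\theta,z)$ throughout. Let

$$\hat M_2=\frac1n\sum_i(1,x_i/\varepsilon)^{\otimes2}-\mathrm{diag}(0,\varepsilon^{-2}I_d).$$

The only nonzero block of $\hat M_2-Y(z)Y(z)^\top$ is $\varepsilon^{-2}(W-I)$, where $W=\frac1n\sum_i(x_i-\bar x_{z_i})^{\otimes2}$. For a unit vector $u$, the variable $nu^\top Wu$ is chi-squared with between $n-k$ and $n-1$ degrees of freedom. Since $k/n=o(\varepsilon^2)$, the chi-squared tail bound applied to finitely many $u$ proves the first claim.

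The entries of $M_3(Y(z))$ are $\varepsilon^{-|\rho|}\frac1n\sum_i\bar x_{z_i}^{\,\rho}$, for multi-indices $|\rho|\le3$. Let the corresponding entries of $\hat M_3$ be $\varepsilon^{-|\rho|}\frac1n\sum_i\mathrm{He}_\rho(x_i)$. Here $\mathrm{He}_\rho$ is the Hermite polynomial, for which $\mathbb E\,\mathrm{He}_\rho(x_i)=\mu_{z_i}^\rho$.

We may assume that all $n_j\ge n/A$. For any fixed $\eta'\in(0,1)$, we then have $\max_j\|\bar x_j-\mu_j\|\le\eta'\varepsilon$, except with probability $Ce^{-cn\varepsilon^2}$. So we may also assume that all $\|\mu_j\|\le(A+1)\varepsilon$. For small $\eta'$, replacing each $\bar x_j$ by $\mu_j$ changes $M_3$ by at most $\eta/2$.

It remains to bound the sum of the independent centered variables $X_i=\mathrm{He}_\rho(x_i)-\mu_{z_i}^\rho$. They satisfy $\mathbb EX_i^2\le C$, and $\sum_iX_i^2\le Cn$ on the event in question. We use self-normalization, as in Bercu and Touati (2008). The inequality $e^{u-u^2/2}\le1+u+u^2/2$ gives, for all real $s$,

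$$\mathbb E\exp\Big(s\sum_iX_i-\frac{s^2}2\sum_iX_i^2\Big)\le e^{Cs^2n}.$$

Taking $s=\pm c\eta'\varepsilon^3$ in Markov's inequality yields

$$\Pr\Big(\Big|\sum_iX_i\Big|>\eta'n\varepsilon^3,\ \sum_iX_i^2\le Cn\Big)\le2e^{-cn\varepsilon^6}.$$

Since $\varepsilon^3\le\varepsilon^{|\rho|}$, a union bound over $\rho$ finishes the proof. ∎

### D. Proofs for Section 4.3

*Proof of Lemma 4.9.* Call an edge of $X$ *bad* if its gadget and its two registers together span a monochromatic edge. There are at most $3e(z)$ bad edges. Delete them from $X$.

If every remaining component has at most $N/2$ vertices, expansion gives $c_0N\le6e(z)$, and the claim is trivial. Otherwise, let $W$ be the complement of the largest component, so that $c_0|W|\le3e(z)$. The registers outside $W$ are colored by permutations from a single coset. Recolor the registers in $W$ by a member of that coset. Then recolor the gadgets on edges that are bad or meet $W$. This produces a proper coloring and changes $O(e(z))$ labels. ∎

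*Proof of Lemma 4.10.* Put $\kappa=\varepsilon^{-2}$, and let $e_j$ count the edges inside cluster $j$. Then $\|n_j\bar x_j\|^2=r^2(d_0n_j-2e_j)$. By (4),

$$\log\pi(z)=\mathrm{const}+\sum_j\Big[\psi(n_j)+\frac{r^2d_0\,n_j}{2(n_j+\kappa)}-\frac{r^2e_j}{n_j+\kappa}\Big],$$

where $\psi(m)=\log\Gamma(m+\alpha)-\frac n2\log(1+m/\kappa)$. Proper colorings have $n_j=n/k$ and $e_j=0$, so they have a common mass $\pi_0$. We compare each of the three terms with its value at a proper coloring.

The function $\psi$ has increments $O(\log n)$ on $[n/2k,n]$, and $|\psi|=O(n\log n)$ on $[0,n]$. Whether or not all $n_j\ge n/2k$, it follows that

$$\sum_j\psi(n_j)-k\psi(n/k)\le C\log n\sum_j|n_j-n/k|\le C_2\,e(z)\log n.$$

The last step uses Lemma 4.9, and $C_2$ does not depend on $\beta$. The second term is concave in $n_j$, so its sum is largest at equal sizes. The third contributes at most $-\frac\beta2e(z)\log n$ once $n\ge\kappa$. Thus

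$$\pi(z)\le\pi_0\,n^{-(\beta/2-C_2)e(z)}.$$

There are at most $1/\pi_0$ proper colorings. By Lemma 4.9, at most $(nk)^{C_1m}/\pi_0$ labellings have $e(z)=m$. For large $\beta$, their total mass is at most $n^{-3m}$, which proves the first assertion.

Finally, within distance $O(1)$ of a proper coloring we have $n_j=n/k+O(1)$ and $e_j=O(1)$. Each of the three terms then changes by $O(\log n)$, which proves the second. ∎
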